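# Self-Testing Learning Rules on Strongly Connected Networks: Nearly Full Information Aggregation When the Truth Is Never Revealed

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals on an unknown network discuss a sequence of binary questions by repeatedly posting one bit. Each receives one conditionally independent signal per question and knows its quality, which is bounded away from one half. The answers are never revealed. We construct a learning rule whose users occasionally argue as if their signal were reversed, average posts with learned weights, and post by a common, slightly random decision rule. Given enough rounds and questions, every member of any strongly connected group of users has an average logarithmic loss at most $\epsilon$ above that of a Bayesian who sees all the group's signals. This holds against any number of outsiders who know the answers but not the members' current signals. The required number of rounds does not depend on the network, and the required number of questions depends on it only through the logarithm of the largest degree. If outsiders are absent or have no information of their own, beliefs approximate the pooled posterior and posts are nearly first-best. A converse shows that any rule with such a guarantee must sometimes contradict its user's signal, and that the logarithm is unavoidable.

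## 1 Introduction

People who discuss a question on a network hear their own opinions come back to them, and many do not correct for it. In the experiments of Chandrasekhar et al. (2020), an estimated 10% of Indian villagers and 50% of Mexican students behave as Bayesians. The others are better described by naive averaging. Outside the laboratory the task is harder, because the network is unknown, some participants manipulate, and the right answer may never be announced.

Nguyen (2022) asks whether experience with many topics can replace knowledge of the network. Her key observation is that a private signal of known quality lets an individual evaluate her neighbors without seeing the truth. This requires that what the individual observes is conditionally independent of her signal, which Nguyen ensures by letting everyone act once per topic. Her empiricist learning rules converge on all networks. Efficiency of the limit among symmetric plays, however, is guaranteed only on clique trees.

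Letting individuals post again removes the limit on communication, but it also destroys the test. A neighbor who often agrees with an individual's signal may be well informed, or may be repeating what she said. Can individuals still learn whom to trust? If so, how much of their dispersed information can they recover?

We study these questions with a binary state and conditionally independent binary signals, whose qualities are bounded away from one half. Each individual knows her neighbors and the quality of her own signal. She posts one bit in every round and never observes a state or a payoff.

We propose *self-testing learning rules*. On a small random fraction of topics, an individual secretly reverses her signal before using it. From her signal and the reversal coin she computes an estimate of the state that is unbiased conditional on the entire conversation. Within a topic, she repeatedly averages the posts she sees, using signed weights that stay fixed during the topic. Between topics, she shifts weight toward sources that predicted her errors, as measured by the unbiased estimate.

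Theorem 1 is the main result. Take any strongly connected group whose members use this rule and a common decision rule that responds strictly to beliefs. Averaged over enough rounds and topics, each member's logarithmic loss exceeds that of the group's pooled Bayesian posterior by at most $\epsilon$. Everyone outside the group may collude and know the state, provided that they cannot see the members' current true signals. Members need not know who belongs to the group. The required number of rounds is independent of the network, and the required number of topics grows only with the logarithm of the members' largest degree.

Theorem 2 concerns efficiency. If outsiders are absent or have no information of their own, each member's belief is close in mean square to the pooled posterior. When a whole strongly connected network uses the rule with little posting noise, everyone is therefore nearly as accurate as a planner who sees every signal, and no coalition has much to gain by deviating.

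Theorem 3 is a converse. On a star with $d$ leaves, of which all but one echo the center, the center cannot benefit appreciably from the network until she has posted against her own signal on the order of $\log d$ times. This holds for every learning rule.

The positive results are approximate and concern averages. We do not claim that the weights converge. The results need many rounds after the signals arrive, so they do not overturn the inefficiency in Nguyen's one-action model. The bounds are polynomials of high degree.

The closest positive results we know are due to Kearns et al. (2026), Bateni et al. (2026a,b,c) and Collina et al. (2025a,b). Their learners train on true outcomes and all follow the protocol. We borrow from this work the passage from orthogonal errors to accuracy. The reversal device is randomized response (Warner, 1965), used as in data fission (Leiner et al., 2025). Our contribution is to show that this device solves the echo problem, and that one-bit averaging then pools information on every strongly connected network despite arbitrarily many adversaries.

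Section 2 sets up the model and Section 3 constructs the rule. Sections 4 and 5 present Theorems 1 and 2, and Section 6 presents the converse. Section 7 discusses earlier work and Section 8 concludes. Every proof sketch is completed in the Appendix.

## 2 Model

We keep the two layers of time in Nguyen (2022). A period is a topic, and it consists of several rounds. The main change is that individuals act in every round. Logarithms are natural, $h$ is the binary entropy function, and $H(\cdot\mid\cdot)$ is conditional entropy.

### 2.1 Objective environment

A finite set $N$ of individuals is linked by a directed network. Write $j\to i$ if $i$ observes $j$, and let $N_i=\{j:j\to i\}$. An undirected link is a pair of opposite arcs. A set $S\subseteq N$ is *strongly connected* if each member can reach every other by a directed path inside $S$.

Fix $\gamma\in(0,1/2]$. In each period $t=1,2,\dots$, a state $\theta_t\in\{-1,1\}$ and signals $s_{it}\in\{-1,1\}$ are drawn independently of the past. The signals are independent conditional on the state, and

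$$\Pr(\theta_t=1)=p\in[\gamma,1-\gamma],\qquad \Pr(s_{it}=\theta_t\mid\theta_t)=q_i\in\left[\tfrac{1+\gamma}{2},1\right].$$

Individual $i$ knows $N_i$, $q_i$ and the bound $\gamma$. She need not know $p$ or anything about the others.

### 2.2 Timeline in each period

A period has $R$ rounds. Signal $s_{it}$ arrives at the start of round $\tau_{it}\le\bar\tau$. The arrival rounds are arbitrary, but are determined before the period's state and signals are drawn. An individual may privately randomize her signal to obtain a *working signal* $\tilde s_{it}$, on which she bases her posts.

In round $r$, individual $i$ first forms a belief from what she has seen. We represent it by her subjective expectation $m_{it}^r$ of the state. Everyone then simultaneously makes a post $a_{it}^r\in\{-1,1\}$, and $i$ observes the posts of $N_i$. She receives no other feedback.

### 2.3 Decision rules and outsiders

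A *decision rule* is an odd function $g:[-1,1]\to[-1,1]$. An individual with belief $m$ posts $1$ with probability $(1+g(m))/2$, using fresh independent randomization.

**Definition 1.** *(Responsiveness) For $\kappa\in(0,1]$, a decision rule is $\kappa$-responsive if $g(m')-g(m)\ge\kappa(m'-m)$ whenever $m'>m$.*

The leading example is

$$g_\kappa(m)=(1-\kappa)\operatorname{sign}(m)+\kappa m,\qquad \operatorname{sign}(0)=0.$$

Its user posts her best guess with probability $1-\kappa$, and otherwise posts a draw from her belief. Nguyen's logit rule with a fixed smoothing parameter $\eta$ is $g(m)=\tanh(m/(2\eta))$. It is responsive with $\kappa=e^{-1/\eta}/(2\eta)$.

Our results concern a group $S$ whose members follow a given rule. All other individuals are *outsiders*. An outsider's post may be any measurable function of the following:

- everything that happened in earlier periods, including all states and signals, and the current arrival rounds;
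- all posts in earlier rounds, the members' current working signals, and the outsiders' joint randomization;
- the current state and the outsiders' current signals.

What outsiders cannot see is the members' current true signals and private randomization. Outsiders are *uninformed* if none of them uses the third item.

### 2.4 Notions of performance

Fix a horizon $T$. Draw a period uniformly from $\{1,\dots,T\}$ and a round uniformly from $\{1,\dots,R\}$, independently of each other and of play. Variables without time indices refer to this period and round. Write $\bar{\mathbb E}$ for the resulting expectation, and $\|X\|=(\bar{\mathbb E}X^2)^{1/2}$.

**Definition 2.** *(Loss and accuracy) The loss of $i$'s beliefs and the accuracy of her posts are*

$$L_i=\bar{\mathbb E}\left[-\log\frac{1+\theta m_i}{2}\right],\qquad A_i=\bar{\mathbb E}\,\mathbf 1\{a_i=\theta\}.$$

*The pooled posterior of $S$ is $m_S^*=\mathbb E[\theta\mid s_S]$. Its loss is $L_S^*=H(\theta\mid s_S)$, and the accuracy of its best guess is $A_S^*=(1+\mathbb E|m_S^*|)/2$.*

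For a belief $m\in(-1,1)$, let $z=\operatorname{artanh}m$ be half its log-odds. The realized loss is

$$\ell(\theta,z)=\log(1+e^{-2\theta z})=\log(2\cosh z)-\theta z .$$

Its first derivative in $z$ is $m-\theta$, and its second derivative lies in $[0,1]$.

## 3 Self-testing learning rules

Subsection 3.1 describes the obstacle, and Subsection 3.2 removes it. Subsection 3.3 defines the rule and states what it secures for each user.

### 3.1 The echo problem

**Example 1.** *Let $p=1/2$ and $q_i<1$. Individual $i$ posts her signal, and her only neighbor replies. An oracle replies with the state. An echo repeats her post with probability $q_i$ and reverses it otherwise.*

Both neighbors generate the same joint distribution of signal and reply, so no amount of data distinguishes them. Yet copying the oracle has accuracy one, while copying the echo has accuracy $q_i^2+(1-q_i)^2<q_i$. An individual who treated the reply as conditionally independent of her signal would judge both neighbors infallible.

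### 3.2 Splitting a private signal

Fix $\rho\in(0,1/4]$. In each period, member $i$ draws an independent coin $c_{it}\in\{0,1\}$ with $\Pr(c_{it}=1)=\rho$. Her working signal is

$$\tilde s_{it}=(1-2c_{it})s_{it},\tag{1}$$

which has quality $\tilde q_i=(1-\rho)q_i+\rho(1-q_i)$. Conditional on the working signal being right or wrong, the probability that she reversed it is, respectively,

$$\pi_i^+=\frac{\rho(1-q_i)}{\tilde q_i},\qquad \pi_i^-=\frac{\rho q_i}{1-\tilde q_i}.$$

These probabilities differ. Given the working signal, the coin is therefore a second signal about the state, and it never enters the period's conversation. Define the *proxy*

$$u_{it}=\tilde s_{it}\,\frac{\pi_i^++\pi_i^--2c_{it}}{\pi_i^--\pi_i^+}.$$

Let $\mathcal F_{t-1}$ be the $\sigma$-field generated by everything before period $t$ and the arrival rounds of period $t$. Let $\mathcal O_t$ add to it the state $\theta_t$, the members' working signals, the outsiders' signals, and all period-$t$ randomization except the members' reversal coins.

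**Lemma 1.** *For every member $i$,*

$$\mathbb E[u_{it}\mid\mathcal O_t]=\theta_t,\qquad |u_{it}|\le\frac1{\rho\gamma},\qquad \mathbb E[u_{it}^2\mid\mathcal F_{t-1}]\le\frac1{\rho\gamma^2}.$$

*Proof.* Drop the indices. Conditional on $\theta$, the pair $(s,c)$ is independent of all generators of $\mathcal O_t$ other than $\tilde s$. Thus $\pi=\Pr(c=1\mid\mathcal O_t)$ equals $\pi^+$ if $\tilde s=\theta$ and $\pi^-$ if $\tilde s=-\theta$. The conditional mean of $u$ is $\tilde s$ in the first case and $-\tilde s$ in the second. It equals $\theta$ in both.

Direct calculation gives

$$\pi^--\pi^+=\frac{\rho(1-\rho)(2q-1)}{\tilde q(1-\tilde q)}\ge4\rho(1-\rho)\gamma\ge2\rho\gamma,$$

which proves the bound on $|u|$. Since $\pi$ has mean $\rho$, Jensen's inequality gives

$$\mathbb E u^2=1+\frac{4\,\mathbb E[\pi(1-\pi)]}{(\pi^--\pi^+)^2}\le1+\frac{1}{4\rho(1-\rho)\gamma^2}\le\frac1{\rho\gamma^2}.$$

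Finally, $u$ is independent of $\mathcal F_{t-1}$. □

### 3.3 The rule

Individual $i$ has a set $\Phi_i$ of $K_i=2|N_i|+6$ *sources*. Their values $\phi_t^r$ in round $r$ of period $t$ are

$$\pm1,\qquad \pm\tilde s_{it}\mathbf 1\{r\ge\tau_{it}\},\qquad \pm a_{it}^r,\qquad \pm a_{jt}^r\quad(j\in N_i).$$

The negative copies let her discount an echo or act against a neighbor's advice.

**Definition 3.** *(Self-testing learning rules) Fix $\rho,\mu\in(0,1/4]$, and put $\alpha=\mu^3/16$ and $\beta=\mu^2\rho\gamma^2/32$. A user of the self-testing rule with parameters $(\rho,\mu)$ proceeds as follows in period $t$.*

*1) She forms her working signal by (1).*

*2) Given weights $w_{it}\in\Delta(\Phi_i)$, she starts from the opinion $y_{it}^1=0$ and updates it by*

$$y_{it}^{r+1}=(1-\alpha)y_{it}^r+\alpha\sum_{\phi\in\Phi_i}w_{it}(\phi)\,\phi_t^r .$$

*Her belief is $m_{it}^r=\tanh z_{it}^r$, where $z_{it}^r=y_{it}^r/\mu$.*

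*3) At the end of the period, she scores each source and revises her weights by*

$$Z_{it}(\phi)=\frac1R\sum_{r=1}^R(u_{it}-m_{it}^r)\phi_t^r,\qquad w_{i,t+1}(\phi)\propto w_{it}(\phi)\,e^{\beta Z_{it}(\phi)}.$$

*The initial weights are uniform.*

The rule stores $O(K_i)$ numbers and takes $O(K_i)$ arithmetic operations per round. Its purpose is to make the user's errors nearly orthogonal to her sources.

**Definition 4.** *(Local unbiasedness) Individual $i$ is $\mu$-unbiased at horizon $T$ if*

$$\big|\bar{\mathbb E}[(\theta-m_i)X]\big|\le\mu\quad\text{for every }X\in\{1,\tilde s_i,a_i\}\cup\{a_j:j\in N_i\},\tag{2}$$

*and*

$$\bar{\mathbb E}[(m_i-\theta)z_i]\le\mu.\tag{3}$$

Condition (3) limits overconfidence.

**Proposition 1.** *Suppose that the members of $S$ use the self-testing rule with parameters $(\rho,\mu)$. Whatever the outsiders do, member $i$ is $\mu$-unbiased at horizon $T$ whenever*

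$$R\ge\frac{128\,\bar\tau}{\mu^4}\qquad\text{and}\qquad T\ge\frac{256\log K_i}{\mu^4\rho\gamma^2}.$$

*Proof sketch.* By Lemma 1, the scores are unbiased for those that $i$ would compute if states were revealed. If some source kept predicting her error, the weighted average of her sources would eventually do so as well. Her opinion moves toward this average, so her loss would fall at a steady rate throughout a period. This is impossible when $R$ is large, because the loss starts at $\log2$ and is nonnegative. The full argument is in Appendix A.1. □

## 4 Pooling of information

Local unbiasedness involves only what each individual sees. This section shows that it forces a strongly connected group to pool its information.

### 4.1 Pooling in every strongly connected group

Given $\epsilon,\kappa\in(0,1]$, define

$$\epsilon_1=\frac{\kappa\epsilon^2}{64},\quad k=\left\lceil\frac{8}{\gamma^2}\log\frac1{\epsilon_1}\right\rceil,\quad \rho=\left(\frac{\epsilon}{4k}\right)^2,\quad \Lambda=\frac12\log\frac1\rho,\quad \mu=\left(\frac{\epsilon_1\sqrt\kappa}{6k^3\Lambda}\right)^4.\tag{4}$$

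Let $R_0=128/\mu^4$ and $T_0=256/(\mu^4\rho\gamma^2)$. Both are bounded by polynomials in $1/\epsilon$, $1/\kappa$ and $1/\gamma$, and neither depends on the network. We have not optimized the exponents: up to logarithms, $R_0$ is of order $\epsilon^{-32}\kappa^{-24}\gamma^{-96}$.

**Theorem 1.** *Take any environment of Section 2 and any strongly connected set $S$. Suppose that its members use a common $\kappa$-responsive decision rule and the self-testing rule with parameters (4), and that $R\ge R_0\bar\tau$. Let $d=\max_{j\in S}|N_j|$. For every behavior of the outsiders and every $i\in S$:*

*1) At every horizon $T\ge T_0\log(2d+6)$,*

$$L_i\le L_S^*+\epsilon .$$

*2) Almost surely,*

$$\limsup_{T\to\infty}\frac1{TR}\sum_{t=1}^T\sum_{r=1}^R\ell(\theta_t,z_{it}^r)\le L_S^*+\epsilon .$$

The rule does not refer to $S$, so the guarantee holds for all strongly connected groups of users at once. On undirected networks the benchmark is the best possible. Indeed, let $S$ be a connected component of the set of users, and let non-users post coin flips. Nothing about the state beyond $s_S$ then reaches $S$, so every rule has $L_i\ge L_S^*$.

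The proof uses two lemmas. Let $\Psi(m)=\int_0^mg(x)\,dx$ and $V_i=\bar{\mathbb E}\Psi(m_i)$. The function $\Psi$ is even, convex and $1$-Lipschitz, with $\Psi(0)=0$. Thus $V_i\in[0,1]$ measures how confident $i$ is. The first lemma says that an individual can disagree with someone she observes only by being more confident.

**Lemma 2.** *If $j\to i$, both are $\mu$-unbiased, and $j$ posts by the $\kappa$-responsive rule $g$, then*

$$V_i-V_j\ge\frac\kappa2\|m_i-m_j\|^2-2\mu .$$

*Proof.* Integrating the inequality in Definition 1 gives

$$\Psi(m_i)-\Psi(m_j)\ge g(m_j)(m_i-m_j)+\tfrac\kappa2(m_i-m_j)^2 .$$

Both beliefs are formed before $j$ randomizes her post. Therefore

$$\bar{\mathbb E}[(m_i-m_j)g(m_j)]=\bar{\mathbb E}[(m_i-m_j)a_j].\tag{5}$$

The right side equals $\bar{\mathbb E}[(\theta-m_j)a_j]-\bar{\mathbb E}[(\theta-m_i)a_j]$, which is at least $-2\mu$ by (2). □

The second lemma turns agreement into accuracy. Its proof follows the orthogonality argument of Kearns et al. (2026), in the logistic form of Bateni et al. (2026a).

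**Lemma 3.** *Let $\rho\le\min\{\gamma,e^{-2}\}$ and $\Lambda=\frac12\log(1/\rho)$. Let $S'$ consist of at most $k$ individuals who form working signals by (1) and are $\mu$-unbiased. If $j\in S'$ and $\|m_j-m_l\|\le D$ for all $l\in S'$, then*

$$L_j\le H(\theta\mid\tilde s_{S'})+k\Lambda(3\mu+D).$$

*Proof.* By conditional independence, half the posterior log-odds given $\tilde s_{S'}$ is

$$z^*=\lambda_0+\sum_{l\in S'}\lambda_l\tilde s_l,\qquad\lambda_0=\frac12\log\frac p{1-p},\quad\lambda_l=\frac12\log\frac{\tilde q_l}{1-\tilde q_l}.$$

Since $p$ and each $\tilde q_l$ lie in $[\rho,1-\rho]$, every coefficient is at most $\Lambda$ in absolute value. Condition (2) for $l$ gives

$$\big|\bar{\mathbb E}[(\theta-m_j)\tilde s_l]\big|\le\big|\bar{\mathbb E}[(\theta-m_l)\tilde s_l]\big|+\|m_j-m_l\|\le\mu+D.$$

Now $\bar{\mathbb E}\ell(\theta,z^*)=H(\theta\mid\tilde s_{S'})$. Convexity of $\ell$, with (2) and (3) for $j$, yields

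$$L_j-H(\theta\mid\tilde s_{S'})\le\bar{\mathbb E}[(m_j-\theta)(z_j-z^*)]\le\mu+\Lambda\mu+k\Lambda(\mu+D).$$

The claim follows because $\Lambda\ge1$. □

These lemmas lead to a statement that does not depend on how beliefs are formed.

**Proposition 2.** *Fix the parameters (4). Suppose that the members of a strongly connected set $S$ form working signals by (1), use a common $\kappa$-responsive decision rule, and are $\mu$-unbiased. Then $L_i\le L_S^*+\epsilon$ for all $i\in S$.*

*Proof sketch.* If $|S|\le k$, sum Lemma 2 around closed walks. The confidence terms cancel, so all members nearly agree, and Lemma 3 applies. If $|S|>k$, take a long walk ending at $i$. Confidence is bounded, so some stretch of the walk contains $k$ individuals who nearly agree. By Lemma 3, they are nearly certain of the state. Confidence hardly falls along the rest of the walk, and (3) ensures that $i$'s confidence is justified. Appendix A.2 supplies the estimates. □

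*Proof of Theorem 1.* Part 1 follows from Propositions 1 and 2. Part 2 is proved in Appendix A.3. □

A large group is therefore almost always right, even if most of every member's neighbors know the state and try to mislead her.

**Corollary 1.** *Under the conditions of part 1 of Theorem 1, with decision rule $g_\kappa$,*

$$1-A_i\le\tfrac32\left(e^{-|S|\gamma^2/2}+\epsilon\right)\qquad\text{for every }i\in S.$$

*Proof.* Given $(\theta,m_i)$, the probability of a wrong post is at most $(1-\kappa)\mathbf 1\{\theta m_i\le0\}+\kappa(1-e^{-\ell})$, where $\ell=\ell(\theta,z_i)$. This is at most $\ell/\log2\le3\ell/2$. Apply Theorem 1 and the bound $L_S^*\le e^{-|S|\gamma^2/2}$ from Lemma A1. □

### 4.2 Pooling over unreliable links

Suppose that each link independently misreports a post of $1$ with probability $e_+$ and a post of $-1$ with probability $e_-$. These probabilities are constant over time, unknown and link-specific, with $1-e_+-e_-\ge b$ for a known $b\in(0,1]$.

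The received post has conditional mean $(e_--e_+)+(1-e_+-e_-)a_j$. Proposition 1 applies with received posts as sources, once the link noise is included in $\mathcal O_t$. Combining the bounds for the received post and the constant gives $|\bar{\mathbb E}[(\theta-m_i)a_j]|\le2\mu/b$. Theorem 1 thus remains true if $\mu$ is replaced by $b\mu/2$ in the rule and in $R_0$ and $T_0$.

## 5 Approximate strong efficiency on strongly connected networks

When outsiders are informed, Theorem 1 matches the pooled benchmark in logarithmic loss. We do not claim that it then matches $A_S^*$. When outsiders are uninformed, the theorem pins down the beliefs themselves.

Let $\nu=\sup_m\{|m|-mg(m)\}$ measure the cost of posting noise. For $g_\kappa$ it equals $\kappa/4$, and for the logit rule it is at most $\eta$.

**Theorem 2.** *Under the conditions of part 1 of Theorem 1, suppose that $S=N$ or that the outsiders are uninformed. Then every $i\in S$ satisfies*

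$$\|m_i-m_S^*\|^2\le2\epsilon\qquad\text{and}\qquad A_i\ge A_S^*-\sqrt{2\epsilon}-\frac\nu2 .$$

*Proof.* The members' beliefs and posts in a period are functions of $s_S$ and of variables independent of $(\theta,s_S)$. They are therefore independent of $\theta$ conditional on $s_S$. It follows that $L_i-L_S^*$ is the expected Kullback–Leibler divergence of the pooled posterior relative to $i$'s belief. By Pinsker's inequality, it is at least $\frac12\|m_i-m_S^*\|^2$. Theorem 1 gives the first claim.

The same conditional independence gives

$$\begin{aligned}2A_i-1=\bar{\mathbb E}[m_S^*g(m_i)]&\ge\bar{\mathbb E}[m_ig(m_i)]-\|m_i-m_S^*\|\\&\ge\bar{\mathbb E}|m_S^*|-\nu-2\|m_i-m_S^*\|,\end{aligned}$$

which proves the second claim. □

Uninformed manipulators thus have almost no effect on the members' beliefs, whatever their number and position.

Now suppose that the whole network is strongly connected and uses the rule. For $\xi\in(0,1]$, take $\epsilon=\xi^2/8$ and the decision rule $g_\xi$. Theorem 2 gives $A_i\ge A_N^*-\xi$ for every $i$. No play based on the individuals' signals has accuracy above $A_N^*$, even if it ignores the network. The profile is therefore *strongly efficient up to $\xi$*: no alternative raises anyone's accuracy by more than $\xi$, even at the expense of others. The comparison includes asymmetric plays, and the prior need not be uniform.

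The same bound applies to deviations by any individual or coalition. Nguyen (2022, footnote 3) notes that feedback may give an individual a reason to distort her early actions. Under this profile, such a distortion gains at most $\xi$ in average accuracy.

## 6 Challenges to learning

A self-testing individual sometimes speaks against her own signal, and she must know its quality. This section shows that neither feature can be removed in general.

### 6.1 A converse to Theorem 1

Consider the following *echo star*. The center $i$ is linked in both directions to $d\ge2$ leaves, and $p=1/2$. Her signal has quality $q=(1+\gamma)/2$ and arrives in round 1.

One leaf $J$ is drawn uniformly before play, unknown to the center. It receives a perfect signal in round 2 and uses a self-testing rule. Every other leaf $j$ is an uninformed outsider. After seeing the center's first post, it independently draws $v_{jt}$, equal to $a_{it}^1$ with probability $q$ and to $-a_{it}^1$ otherwise. It behaves exactly as $J$ would with signal $v_{jt}$.

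**Theorem 3.** *Let the center of the echo star use any rule for forming beliefs and posts. Let $C_t$ be the expected number of periods before $t$ in which her first post differs from her signal. In every round of period $t$, her expected logarithmic loss is at least*

$$h(q)-\frac{8\gamma^2C_t+3}{\log d}.$$

*If $C_t=0$, it is at least $h(q)-3/d$. Expectations include the draw of $J$.*

*Proof sketch.* When her first post equals her signal, all leaves look alike, as in Example 1. Any other period supplies information of order at most $\gamma^2$ about $J$. Until she has accumulated information of order $\log d$, she cannot single out the useful leaf. Appendix A.4 gives the proof. □

Here $h(q)$ is the loss from her own signal alone. The set $\{i,J\}$ is strongly connected and has pooled loss zero, so Theorem 1 offers her a loss of at most $\epsilon$. By Theorem 3, any fixed improvement over $h(q)$ requires order $\gamma^{-2}\log d$ contradictions when $d$ is large. Since $C_t<t$, the logarithmic dependence on the degree in Theorem 1 is necessary.

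### 6.2 Unknown signal quality

**Example 2.** *Two individuals observe each other, and $p=1/2$. Their signal qualities are either $(q,q')$ or $(q',q)$, where $q>q'$. If their rules do not depend on the qualities, then in one of the two environments $A_1\le A_N^*-(q-q')/2$.*

*Proof.* The signals have the same joint distribution in both environments, and hence so do signals and posts together. Let $f$ be the probability that individual 1's post equals her signal, given that the two signals disagree. Her shortfall from $A_N^*$ is $(1-f)(q-q')$ in the first environment and $f(q-q')$ in the second. □

## 7 Literature review

The two layers of time and the use of one's own signal to evaluate neighbors are taken from Nguyen (2022). Gentzkow et al. (2024) also study agents who judge sources by comparing reports with their own reasoning, and show that small biases can produce large differences in trust. Our concern is with sources that respond to the agent who judges them.

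In the Bayesian literature on repeated actions (Gale and Kariv, 2003; Mossel et al., 2014, 2015), the environment is common knowledge. Learning can still fail on strongly connected directed networks (Mossel et al., 2015), and the required inference is PSPACE-hard (Hązła et al., 2019). Mossel et al. (2011) and Kong and Schoenebeck (2023) show that agreement among Bayesians on their beliefs aggregates conditionally independent signals. Lemma 2 is a relative of the improvement principle of Acemoglu et al. (2011).

The updating within a period descends from DeGroot (1974) and Friedkin and Johnsen (1990). DeGroot averaging with exogenous weights double-counts information (DeMarzo et al., 2003) and is wise only when individual influence vanishes (Golub and Jackson, 2010). Como et al. (2025) let individuals with real-valued opinions adjust their self-confidence to reduce the variance of their final estimates. Amir et al. (2021) give a variant of averaging that tolerates finitely many bots on networks of bounded degree and moderate growth.

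Work on adversarial social learning typically gives individuals a stream of signals about one state, bounds the number of adversaries, and requires redundant paths (Su and Vaidya, 2019; Mitra et al., 2021). Theorem 1 uses one signal per state and needs neither of the last two conditions. It relies instead on experience across topics. Such experience, together with repeated two-way communication, also separates Subsection 4.2 from Jackson et al. (2026), where unknown mutation rates prevent learning from long chains.

Technically, the nearest work is on aggregation by machine learners. Kearns et al. (2026) and Bateni et al. (2026a,b,c) study regression on directed acyclic graphs, with real-valued messages and known labels. Lemma 3 adapts their orthogonality argument, and Appendix A.2 borrows their search for a stretch of a path with little progress. Collina et al. (2025a,b) obtain agreement and aggregation from calibration, including through exchanges of actions, when outcomes are revealed. Condition (2) is a form of multiaccuracy (Hébert-Johnson et al., 2018).

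Step 3 of the rule is the exponential weights algorithm (Freund and Schapire, 1997). Its combination with small descent steps is in the spirit of online gradient boosting (Beygelzimer et al., 2015). Splitting a binary observation by a random reversal appears in Leiner et al. (2025), and unbiased corrections for noisy labels appear in Natarajan et al. (2013).

## 8 Conclusion

Repeated conversation spreads an individual's signal through the network, after which the signal can no longer serve to test her neighbors. Holding back a small random part of it restores the test. With conditionally independent signals of known quality, common responsive posting and enough rounds, each strongly connected group then nearly matches its pooled posterior in average logarithmic loss. Its members need neither knowledge of the network nor sight of the truth, and they may be outnumbered by adversaries.

Several questions remain. The best dependence of the number of rounds on $\epsilon$ is unknown. Lemma 2 uses a single potential function, so heterogeneous decision rules would need another argument. Finally, Example 2 has only two individuals, which leaves open whether a similarly simple rule lets larger networks without adversaries learn their own signal qualities.

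## A Appendix

### A.1 Proof of Proposition 1

Drop the index $i$ and put $\delta=\mu^2/8$. Then $\alpha/\mu=\delta/2$ and $\beta=\delta\rho\gamma^2/4$. The hypotheses imply $R\ge2/\delta^2$ and $\log K/(\beta T)\le\delta$. Write $\bar\phi_t^r=\sum_\phi w_t(\phi)\phi_t^r$. Both $\bar\phi_t^r$ and $y_t^r$ lie in $[-1,1]$.

*Within a period.* We have $z_t^{r+1}-z_t^r=\frac\delta2(\bar\phi_t^r-y_t^r)$, which is at most $\delta$ in absolute value. Taylor's theorem gives

$$\ell(\theta_t,z_t^{r+1})\le\ell(\theta_t,z_t^r)-\frac\delta2(\theta_t-m_t^r)(\bar\phi_t^r-y_t^r)+\frac{\delta^2}2 .$$

Sum over $r$, using $\ell(\theta_t,0)=\log2$ and $\ell\ge0$. On every sample path,

$$\frac1R\sum_{r=1}^R(\theta_t-m_t^r)(\bar\phi_t^r-y_t^r)\le\frac{2\log2}{\delta R}+\delta\le2\delta.\tag{6}$$

*Across periods.* By Lemma 1, $\beta|Z_t(\phi)|\le\beta(|u_t|+1)\le1$. Let

$$W_t=\sum_\phi\exp\Big(\beta\sum_{t'\le t}Z_{t'}(\phi)\Big),\qquad \bar Z_t=\sum_\phi w_t(\phi)Z_t(\phi).$$

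Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\frac{W_t}{W_{t-1}}\le\beta\bar Z_t+\beta^2(|u_t|+1)^2 .$$

Also $W_0=K$ and $\log W_T\ge\beta\sum_tZ_t(\phi)$. Hence, for every source and on every sample path,

$$\frac1T\sum_{t=1}^T\big(Z_t(\phi)-\bar Z_t\big)\le\frac{\log K}{\beta T}+\frac\beta T\sum_{t=1}^T(|u_t|+1)^2.\tag{7}$$

*Replacing the proxy by the state.* The members' weights are $\mathcal F_{t-1}$-measurable. By induction on rounds, all posts and all members' beliefs in period $t$ are $\mathcal O_t$-measurable. Lemma 1 therefore gives

$$\mathbb E[Z_t(\phi)-\bar Z_t\mid\mathcal O_t]=\frac1R\sum_{r=1}^R(\theta_t-m_t^r)(\phi_t^r-\bar\phi_t^r),$$

as well as $\beta\,\mathbb E[(|u_t|+1)^2\mid\mathcal F_{t-1}]\le4\beta/(\rho\gamma^2)=\delta$. Taking expectations in (7) yields $\bar{\mathbb E}[(\theta-m)(\phi-\bar\phi)]\le2\delta$. Adding (6) gives

$$\bar{\mathbb E}[(\theta-m)(\phi-y)]\le4\delta=\frac{\mu^2}2\qquad\text{for all }\phi\in\Phi.\tag{8}$$

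*Deriving (2) and (3).* Average (8) over the two constant sources and substitute $y=\mu z$. This gives $\bar{\mathbb E}[(m-\theta)z]\le\mu/2$, which implies (3). Next, for either value of $\theta$,

$$(\theta-m)z\le|z|(1-\tanh|z|)\le2|z|e^{-2|z|}\le1/e .$$

Applying (8) to $\phi$ and $-\phi$, we obtain

$$\big|\bar{\mathbb E}[(\theta-m)\phi]\big|\le\frac{\mu^2}2+\frac\mu e\le\frac\mu2 .$$

Replacing the source $\tilde s\,\mathbf 1\{r\ge\tau\}$ by $\tilde s$ changes the expectation by at most $2\bar\tau/R\le\mu/2$. This proves (2). □

### A.2 Proof of Proposition 2

We use the bound $h(x)\le2\sqrt x$. It follows from $-x\log x\le2\sqrt x/e$ and $-(1-x)\log(1-x)\le x$. We also use the following standard estimate.

**Lemma A1.** *Given $n$ conditionally independent binary signals, each of quality at least $(1+b)/2$ with $b\in(0,1]$, the conditional entropy of the state is at most $e^{-nb^2/2}$.*

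*Proof.* The claim is trivial if a signal is perfect. Otherwise let $q_1,\dots,q_n$ be the qualities and $z^*$ half the posterior log-odds. Since $\log(1+x^2)\le x$ for $x\ge0$,

$$\mathbb E\ell(\theta,z^*)\le\mathbb Ee^{-\theta z^*}=2\sqrt{p(1-p)}\prod_{l=1}^n2\sqrt{q_l(1-q_l)}\le(1-b^2)^{n/2}\le e^{-nb^2/2}.\qquad\square$$

The parameters (4) satisfy $k\ge32/\gamma^2$, $\rho\le\min\{\gamma,e^{-2}\}$ and $\mu\le\epsilon_1$. Put $D=3k^2\mu^{1/4}/\sqrt\kappa$. Then $3\mu\le D$, and

$$k\Lambda(3\mu+D)\le2k\Lambda D=\epsilon_1,\qquad 4k^2\sqrt\mu\le\epsilon_1.\tag{9}$$

For a walk $i_0\to\dots\to i_n$ in $S$, call $\sum_{l=1}^n\|m_{i_l}-m_{i_{l-1}}\|^2$ its *energy*. Summing Lemma 2 along the walk gives

$$\frac\kappa2\cdot\text{energy}\le V_{i_n}-V_{i_0}+2\mu n.\tag{10}$$

By the triangle and Cauchy–Schwarz inequalities, the beliefs of any two individuals on the walk are within distance $\sqrt{n\cdot\text{energy}}$.

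*Case 1: $|S|\le k$.* Any two members lie on a closed walk in $S$ of length $n\le2k$. By (10), its energy is at most $4\mu n/\kappa$. Their beliefs are thus within distance $4k\sqrt{\mu/\kappa}\le D$. Lemma 3 and (9) give $L_i\le H(\theta\mid\tilde s_S)+\epsilon_1$. Moreover,

$$H(\theta\mid\tilde s_S)\le H(\theta\mid\tilde s_S,c_S)+H(c_S)\le L_S^*+kh(\rho)\le L_S^*+\frac\epsilon2 .$$

Hence $L_i\le L_S^*+\epsilon$.

*Case 2: $|S|>k$.* We show that $L_i\le\epsilon$.

First, every member is the endpoint of a walk in $S$ that has length at most $k^2$ and visits exactly $k$ distinct individuals. Build the walk backward. If it has visited $n<k$ individuals so far, prepend a shortest path from the set of unvisited members to its starting point. All vertices of this path but the first are distinct and already visited. The path therefore adds one new individual and has length at most $n$.

Concatenate $M=\lceil\mu^{-1/2}\rceil\le2\mu^{-1/2}$ such pieces into a walk ending at $i$. By (10), its energy is at most $\frac2\kappa(1+2\mu Mk^2)$. Some piece thus has energy at most

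$$\frac2\kappa\big(\sqrt\mu+2\mu k^2\big)\le\frac{6k^2\sqrt\mu}\kappa .$$

Let $S'$ be its set of $k$ individuals, and fix $j\in S'$. Their beliefs are within distance $\sqrt6\,k^2\mu^{1/4}/\sqrt\kappa\le D$ of each other. Since $2\tilde q_l-1\ge(1-2\rho)\gamma\ge\gamma/2$, Lemmas 3 and A1 and (9) give

$$L_j\le e^{-k\gamma^2/8}+\epsilon_1\le2\epsilon_1 .$$

We now transfer this bound to $i$. Pointwise, $1-|m|\le1-\theta m=2(1-e^{-\ell})\le2\ell$. Thus $\bar{\mathbb E}[1-|m_j|]\le4\epsilon_1$, and so $V_j\ge\Psi(1)-4\epsilon_1$. Apply (10) to the part of the walk from $j$ to $i$, and use (9):

$$V_i\ge V_j-2\mu Mk^2\ge\Psi(1)-5\epsilon_1 .$$

Convexity gives $\Psi(m)\le|m|\Psi(1)$, and responsiveness gives $\Psi(1)\ge\kappa/2$. Therefore

$$\bar{\mathbb E}\left[\frac{1-|m_i|}2\right]\le\frac{\Psi(1)-V_i}{2\Psi(1)}\le\frac{5\epsilon_1}\kappa=\frac{5\epsilon^2}{64}.$$

Finally, for $m=\tanh z$ we have the identity $\ell(\theta,z)=h\big(\frac{1-|m|}2\big)+(m-\theta)z$. By (3), the bound on $h$ and Jensen's inequality,

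$$L_i\le2\sqrt{\frac{5\epsilon^2}{64}}+\mu\le\epsilon.\qquad\square$$

### A.3 Proof of part 2 of Theorem 1

Define the random expectation

$$\hat{\mathbb E}_T[X]=\frac1{TR}\sum_{t=1}^T\sum_{r=1}^R\mathbb E[X_t^r\mid\mathcal F_{t-1}].$$

In (7), replace each summand by its conditional expectation given $\mathcal F_{t-1}$. The resulting errors are averages of bounded martingale differences, so they vanish almost surely as $T\to\infty$. The term $\log K/(\beta T)$ also vanishes. Eventually the sum of these terms is below $\delta$, and then (8) holds under $\hat{\mathbb E}_T$. The remainder of Appendix A.1 is unchanged. Almost surely, therefore, every member is $\mu$-unbiased under $\hat{\mathbb E}_T$ for all large $T$.

Apart from unbiasedness, Proposition 2 uses only identity (5) and the joint distribution of $(\theta,s_S,c_S)$. Both are the same under $\hat{\mathbb E}_T$. Hence $\hat{\mathbb E}_T\ell(\theta,z_i)\le L_S^*+\epsilon$ for all large $T$. Losses are bounded because $|z_i|\le1/\mu$. By the same martingale law of large numbers, the realized average loss differs from $\hat{\mathbb E}_T\ell(\theta,z_i)$ by a term that vanishes almost surely. □

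### A.4 Proof of Theorem 3

Write $s_t$ for the center's signal and $a_t$ for her first post. Set $v_{Jt}=\theta_t$ and $v_t=(v_{1t},\dots,v_{dt})$. Let $Y$ collect the center's private randomization and the leaves' reversal and posting coins for all periods. Put

$$\mathcal D_t=\big(Y,(s_{t'},v_{t'})_{t'<t}\big).$$

Everything the center sees through period $t$ is a function of $(\mathcal D_t,s_t,v_t)$, and this function does not depend on $J$. In addition, $a_t$ is a function of $(\mathcal D_t,s_t)$. Her expected loss in any round of period $t$ is therefore at least

$$H(\theta_t\mid\mathcal D_t,s_t,v_t)=h(q)-I(\theta_t;v_t\mid\mathcal D_t,s_t),\tag{11}$$

where $I$ denotes mutual information. We twice use the standard fact that $I(X;X')\le\mathbb E\,\mathrm{KL}(P_{X'\mid X}\,\|\,Q)$ for any reference distribution $Q$.

*Information about $J$.* Given $J=j$ and $(\mathcal D_t,s_t)$, the coordinates of $v_t$ are independent. Coordinate $j$ equals $s_t$ with probability $q$, and each other coordinate equals $a_t$ with probability $q$. Let $Q$ be the reference process in which $s_t$ is uniform and every coordinate independently equals $a_t$ with probability $q$.

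The one-period divergence from $Q$ is zero if $a_t=s_t$. Otherwise it is

$$\iota=\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}{1-\gamma^2}\le\frac83\gamma^2 .$$

The chain rule gives $I(J;\mathcal D_t)\le\iota C_t$. Let $\omega_j=\Pr(J=j\mid\mathcal D_t)$. Fano's inequality bounds the success probability of the best guess of the uniform variable $J$:

$$\mathbb E\max_j\omega_j\le\frac{I(J;\mathcal D_t)+\log2}{\log d}\le\frac{\iota C_t+\log2}{\log d}.\tag{12}$$

*Information about the state.* Condition on $(\mathcal D_t,s_t)$. Then $J$ has distribution $\omega$ and is independent of $\theta_t$. Given also $\theta_t$, the density of $v_t$ with respect to $Q$ is

$$\frac1b\sum_j\omega_j\mathbf 1\{v_{jt}=\theta_t\},$$

where $b=q$ if $\theta_t=a_t$ and $b=1-q$ otherwise. In both cases $b\ge1/4$. The Kullback–Leibler divergence is at most the variance of this density under $Q$, which is

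$$\frac{1-b}b\sum_j\omega_j^2\le3\max_j\omega_j .$$

Thus $I(\theta_t;v_t\mid\mathcal D_t,s_t)\le3\,\mathbb E\max_j\omega_j$. Together with (11) and (12), this proves the first claim. If $C_t=0$, then $I(J;\mathcal D_t)=0$, so $\omega$ is uniform and the second claim follows. □
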